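# Optimal Transfer with Least Squares over Smoothness Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in learning under covariate shift is whether least squares, which targets the average error on the training data, is also as accurate as possible at each individual point. Schmidt-Hieber and Zamolodtchikov proved such a design-adaptive guarantee for univariate Lipschitz functions under doubling designs, leaving higher smoothness and multivariate covariates open. We resolve both cases and also analyze the range of predictions made by nearly optimal fits. On the line, for every integer smoothness, least squares is within a constant factor of minimax for every design and every target distribution. In dimension $d$, the same holds for every smoothness $\beta>d/2$ and every doubling source distribution. Some condition on the design is necessary already in the plane. With a loss tolerance that does not grow with the sample size, the prediction range is also a valid confidence interval of optimal order of width.

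## 1 Introduction

We study the pointwise accuracy of least squares over a ball of smooth functions. The learner sees noisy function values at *source* covariates and is then evaluated under a different *target* distribution. For instance, a model trained on one hospital's patients may be deployed at another, where the patients who were rare in training are common. A bound on the average source error says little about this situation.

Methods for this problem are of two kinds. *Local* methods, such as nearest neighbors, kernel smoothers and local polynomials, construct a separate estimate at each point (Gaïffas, 2005; Kpotufe & Martinet, 2021; Pathak et al., 2022). The same is true of minimax linear estimators (Donoho, 1994; Armstrong & Kolesár, 2018). *Global* methods fit a single function by minimizing the empirical loss over a class.

Local methods have sharp pointwise guarantees. Global methods are closer to how models are trained in practice, but their local behavior is less well understood. Maximum likelihood is optimal under covariate shift in regular parametric models (Ge et al., 2024), while least squares over a kernel ball can be strictly suboptimal (Ma et al., 2023). Schmidt-Hieber & Zamolodtchikov (2024) showed that least squares over Lipschitz functions on an interval adapts to the local density of a doubling design. Their proof builds a perturbation specific to that class, and the cases of smoother functions and of several covariates were left open.

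In this paper, we settle these cases with a perturbation argument that also applies to a construction from contextual bandits. Foster et al. (2018), building on Krishnamurthy et al. (2017), consider the range of values taken at a point by all functions whose loss is nearly minimal. They compute this range by adding one artificial example and searching over its weight. We recall the construction in Section 3. Their analysis takes the tolerance large enough that the true function is among the nearly optimal fits. We show that for smoothness classes a *constant* tolerance already captures the true *value* at any given point, and that the whole range then has minimax width. The least squares prediction lies in this range, so it is minimax too.

In Section 4, we prove this for arbitrary designs on the line and for doubling designs in any dimension. In both cases we give matching lower bounds for every target distribution. Thus neither importance weights nor knowledge of the target can improve on least squares by more than a constant factor. We also give a planar design on which least squares is inconsistent at points that are sampled arbitrarily often.

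## 2 Preliminaries

We observe $y_i=f^\star(x_i)+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathcal X$. Given the design $x_1,\dots,x_n$, the errors are independent and satisfy $\mathbb E e^{\lambda\varepsilon_i}\le e^{\lambda^2/2}$ for all $\lambda$. We write
$$\langle u,v\rangle=\sum_i u(x_i)v(x_i),\qquad \langle\varepsilon,v\rangle=\sum_i\varepsilon_iv(x_i),\qquad \|v\|^2=\langle v,v\rangle .$$
A subscript $A$ restricts these sums to $x_i\in A$.

For $\beta=k+s$, with $k\ge0$ an integer and $s\in(0,1]$, the Hölder seminorm of $f\in C^k(\mathcal X)$ is
$$[f]=\sup_{y\ne z}\frac{|D^kf(y)-D^kf(z)|}{|y-z|^s},$$
where all norms are Euclidean. We consider two settings.

- **The line.** Here $\mathcal X=\mathbb R$, the smoothness $\beta=m$ is a positive integer, and $\mathcal F=\{f:[f]\le1\}$. Thus $[f]=\operatorname{ess\,sup}|f^{(m)}|$. The design is fixed and has at least $m$ distinct points.
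- **The cube.** Here $\mathcal X=[0,1]^d$, $\beta>d/2$, and $\mathcal F=\{f:[f]\le1,\ |f|\le1\}$.

Like Schmidt-Hieber & Zamolodtchikov (2024), we ask that the truth not exhaust the smoothness constraint.

**Assumption 1 (Realizability with slack).** For some $\delta\in(0,1/2]$, the function $f^\star$ belongs to $\mathcal F_\delta=\{f\in\mathcal F:[f]\le1-\delta\}$.

A learner who knows a bound on $[f^\star]$ obtains $\delta=1/2$ by fitting over a ball of twice that radius. On the line, any radius and noise level reduce to ours by rescaling the two axes.

For a target distribution $Q$ on $\mathcal X$ and an estimator $\tilde f$, let
$$\mathrm{Risk}_Q(\tilde f)=\sup_{f^\star\in\mathcal F_\delta}\mathbb E\int(\tilde f-f^\star)^2\,dQ .$$
The minimax risk $\mathrm{Risk}^\star_Q$ is the infimum of this quantity under standard Gaussian noise. The infimum includes estimators that know $Q$.

**Regression Oracle.** Let $R(f)=\sum_i(f(x_i)-y_i)^2$, and let $\hat f$ be any measurable choice of a minimizer over $\mathcal F$. The oracle returns a minimizer of a weighted sum of this form. Minimizers exist because the restriction of $\mathcal F$ to any finite set is closed.

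## 3 Algorithms

For a tolerance $q\ge0$, define the *version space* and its *prediction range* by
$$\widehat{\mathcal F}(q)=\{f\in\mathcal F:R(f)\le R(\hat f)+q\},$$
$$\mathrm{High}_q(x)=\sup_{f\in\widehat{\mathcal F}(q)}f(x),\qquad \mathrm{Low}_q(x)=\inf_{f\in\widehat{\mathcal F}(q)}f(x).$$
We predict with $\hat f(x)$ and report the interval $[\mathrm{Low}_q(x),\mathrm{High}_q(x)]$. Neither involves a bandwidth or the target distribution.

### 3.1 Computing the Prediction Range

To find $\mathrm{High}_q(x)$, we place an artificial example with a high label at $x$. Raising its weight pulls the fit upward at $x$ and increases the loss on the real data. We stop when this increase reaches $q$.

> **Algorithm 1** (after Foster et al., 2018)
>
> **Input:** point $x$, tolerance $q>0$, cap $B$, precision $\alpha\in(0,1)$.
>
> 1. If $\hat f(x)\ge B$, return $B$. Otherwise set $y=B+1$ and $\Gamma=y-\hat f(x)$.
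> 2. For $w>0$, let $f_w$ minimize $R(f)+w(f(x)-y)^2$ over $\mathcal F$. Call $w$ *feasible* if $f_w\in\widehat{\mathcal F}(q)$.
> 3. Set $w_L=q/\Gamma^2$ and $w_H=q/\alpha$. If $w_H$ is feasible, set $w_L=w_H$.
> 4. While $w_H/w_L>1+\alpha/\Gamma$, let $w=\sqrt{w_Lw_H}$. Replace $w_L$ by $w$ if $w$ is feasible, and replace $w_H$ by $w$ otherwise.
> 5. Return $\min\{f_{w_L}(x),B\}$.

**Theorem 1.** *Algorithm 1 returns $\min\{\mathrm{High}_q(x),B\}$ to within $\alpha$. It makes one oracle call if it stops in step 1, and $O(\log(2\Gamma/\alpha))$ calls otherwise.*

The lower endpoint is computed symmetrically. This result is due to Foster et al. (2018). Appendix A.1 gives a short proof for our variant, which allows unbounded labels.

## 4 Pointwise Guarantees

In this section we bound the prediction range and deduce guarantees under covariate shift. We first note that no theorem can cover all designs in all dimensions, because abundant data in one place can spoil the fit in another.

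**Proposition 1 (Bad instance in the plane).** *Let $d=\beta=2$ and $f^\star(a,b)=ab/2$, with standard Gaussian noise. Let the design consist of the points $(i/n,0)$ for $1\le i\le n$, together with $\lceil n^{1/32}\rceil$ copies of each point of $\{0,1\}\times\{0,1/4\}$. With probability tending to one, $|\hat f-f^\star|\ge1/65$ at one of these four points.*

The proof is in Appendix A.2. Assumption 1 holds here with $\delta=1/2$, and sample averages are consistent at all four points. The next two subsections show that this failure never occurs on the line, and that a doubling condition rules it out in higher dimensions.

### 4.1 Modulus-based Analysis

We begin with the line. The information that a design carries about $f^\star(x)$ is measured by a classical quantity (Donoho, 1994).

**Definition 1 (Modulus).** For $\tau>0$,
$$\omega(x,\tau)=\sup\{v(x):[v]\le1,\ \|v\|^2\le\tau\}.$$

Equivalently, $\omega(x,\tau)$ is $\mathrm{High}_\tau(x)$ computed with all labels set to zero. If $v$ satisfies these constraints, then $\pm v/2\in\mathcal F_\delta$. Under Gaussian noise, these two functions give data distributions with Kullback–Leibler divergence at most $\tau/2$. Hence every estimator errs by order $\omega(x,\tau)$, for some $f^\star$, with probability at least $e^{-\tau/2}/4$.

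**Theorem 2.** *On the line, there is a constant $C$ depending only on $m$ such that the following holds for every design. Fix $x\in\mathbb R$ and $t>0$, and let $q_0=C(t+1/\delta)$. With probability at least $1-2e^{-t}$:*

*(a) $\mathrm{Low}_q(x)\le f^\star(x)\le\mathrm{High}_q(x)$ for all $q\ge q_0$;*

*(b) $|f(x)-f^\star(x)|\le3\,\omega(x,q+q_0)$ for all $q\ge0$ and all $f\in\widehat{\mathcal F}(q)$.*

*Both statements hold for all $x$ at once with probability at least $1-(4n+4)e^{-t}$.*

Optimality at each point does not by itself give optimality under $Q$, since the hardest function may differ from point to point. The next result shows that this costs only a constant factor.

**Theorem 3.** *On the line, for every design and every target distribution $Q$,*
$$\mathrm{Risk}_Q(\hat f)\le\frac{C}{\delta}\int\omega(x,1)^2\,dQ(x)\le\frac{C'}{\delta}\,\mathrm{Risk}^\star_Q,$$
*where $C$ and $C'$ depend only on $m$.*

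Both theorems are proved in Appendix A.3.

**Lipschitz classes.** Let $m=1$, and let $N(x,r)$ count the design points within distance $r$ of $x$. Then $\omega(x,\tau)\le r+\sqrt{\tau/N(x,r)}$ for every $r$. Taking $t$ of order $\log n$ gives the local rate of Schmidt-Hieber & Zamolodtchikov (2024), in terms of empirical counts and without their doubling assumption. Theorem 3 also removes the logarithm from the transfer risk.

**Discussion.** The design may contain gaps, repeated points and clusters at many scales, and $Q$ may lie entirely outside its convex hull.

The proof moves a nearly optimal fit $f$ to $f-\psi\cdot(f-f^\star)$, where the weight $\psi$ equals one at $x$. Mixing with $f^\star$ frees $\delta\psi$ of the smoothness budget. If $\psi$ decays slowly enough, this pays for the derivatives of $\psi$. Slowly decaying weights are a standard device for elliptic equations (Agmon, 1982). Here the rate of decay is adapted both to the design and to the error of $f$.

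Part (a) is a finite-sample bound on a likelihood ratio statistic. Intervals based on such statistics were studied asymptotically under shape constraints by Banerjee & Wellner (2001) and Doss (2018).

### 4.2 Doubling-based Analysis

We now turn to the cube, with covariates drawn independently from a source distribution $P$. Let $B(x,r)$ denote the closed ball of radius $r$ around $x$, intersected with $\mathcal X$.

**Definition 2 (Doubling design).** $P$ is *$D$-doubling* if $P(B(x,2r))\le D\,P(B(x,r))$ for all $x\in\mathcal X$ and $r>0$.

**Definition 3 (Local radius).** For $t\ge1$,
$$r_t(x)=\inf\{r>0:\ n\,r^{2\beta}P(B(x,r))\ge t\}.$$

For $d=\beta=1$ and $t=\log n$, this is the spread function of Schmidt-Hieber & Zamolodtchikov (2024). In the next two theorems, $C$ and $C'$ depend only on $d$, $\beta$, $D$ and $\delta$.

**Theorem 4.** *Let $P$ be $D$-doubling. Fix $x\in\mathcal X$ and $1\le t\le n$. With probability at least $1-Ce^{-t}$:*

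*(a) $\mathrm{Low}_q(x)\le f^\star(x)\le\mathrm{High}_q(x)$ for all $q\ge Ct$;*

*(b) $|f(x)-f^\star(x)|\le C\sqrt{1+q/t}\;r_t(x)^\beta$ for all $q\ge0$ and all $f\in\widehat{\mathcal F}(q)$.*

*Both statements hold for all $x$ at once with probability at least $1-Cne^{-t}$.*

**Theorem 5.** *For every $D$-doubling $P$ and every target distribution $Q$,*
$$\mathrm{Risk}_Q(\hat f)\le C\int r_1(x)^{2\beta}\,dQ(x)\le C'\,\mathrm{Risk}^\star_Q .$$

Both theorems are proved in Appendix A.4.

**Vanishing densities.** Suppose that $P$ has density proportional to $|x|^a$ with $a\ge0$. Then the same fit has error of order $n^{-\beta/(2\beta+d+a)}$ at the origin and $n^{-\beta/(2\beta+d)}$ at any other fixed point. Both rates are optimal.

**Discussion.** The usual entropy argument places $f^\star$ itself in the version space, using a tolerance of order $n^{d/(2\beta+d)}$. Theorem 4 needs only a constant at one point, and order $\log n$ for a simultaneous band.

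A recent preprint (arXiv:2612.09358) also uses local perturbations, to derive sup-norm rates for regularized least squares. When the density of $P$ is bounded above and below, Theorem 4 yields the classical sup-norm rate, and we claim no novelty for that special case. A sup-norm bound is governed by the most poorly sampled region, whereas Theorems 3 and 5 need the correct error at every point.

## 5 Conclusion and Discussion

We have shown that least squares over a smoothness ball adapts to the local design, and that its prediction range gives confidence intervals of optimal order. We have not optimized the constants, so the tolerances from our proofs are conservative. Several questions remain:

- Does Theorem 2 extend to non-integer smoothness, where the constraint couples distant points?
- For which classes can the slack in Assumption 1 be removed?
- Which multivariate designs, between doubling designs and the one in Proposition 1, keep least squares optimal?

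## A Proofs

Two elementary lemmas are used in both settings.

**Lemma 1.** *Let $f\in\mathcal F$, $u=f-f^\star$ and $\psi:\mathcal X\to[0,1]$. Put $g=f-\psi u$ and $\mathcal E=\sum_i\psi(x_i)u(x_i)^2$. Then*
$$R(g)-R(f)\le2\langle\varepsilon,\psi u\rangle-\mathcal E .$$

**Proof.** At each design point,
$$(\varepsilon-(1-\psi)u)^2-(\varepsilon-u)^2=2\varepsilon\psi u-(2\psi-\psi^2)u^2,$$
and $2\psi-\psi^2\ge\psi$. ∎

**Lemma 2 (Assouad's argument).** *Let $b_1,\dots,b_J$ be functions, no two of which are nonzero at the same point. Suppose that every sum $\sum_j\pm b_j$ lies in $\mathcal F_\delta$, and that changing one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. Then $\mathrm{Risk}^\star_Q\ge\frac12\sum_j\int b_j^2\,dQ$.*

**Proof.** Draw the signs uniformly. Fix $x$ with $b_j(x)\ne0$, and condition on all signs but the $j$th. By Pinsker's inequality, the two remaining laws have total variation distance at most $1/2$. Since $(z-b)^2+(z+b)^2\ge2b^2$ for all $z$, the expected squared error at $x$ is at least $b_j(x)^2/2$. Integrate over $Q$. ∎

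### A.1 Proofs from Section 3.1

**Proof of Theorem 1.** The case $\hat f(x)\ge B$ is immediate. Otherwise let
$$\phi(z)=\inf\{R(f)-R(\hat f):f\in\mathcal F,\ f(x)=z\}.$$
This function is convex and is minimized at $z_0=\hat f(x)$. The value $z_w=f_w(x)$ minimizes $\phi(z)+w(z-y)^2$, and $\phi(z_w)=R(f_w)-R(\hat f)$. Hence $z_w\in[z_0,y]$ and $2w(y-z_w)\in\partial\phi(z_w)$.

If $w$ is feasible, then $z_w\le\mathrm{High}_q(x)$. If it is not, then $z_w\ge\mathrm{High}_q(x)$. Comparison with $z_0$ gives $\phi(z_w)\le w\Gamma^2$, so the initial $w_L$ is feasible.

If $w<w'$ and $z_w<z_{w'}$, monotonicity of $\partial\phi$ gives $w(y-z_w)\le w'(y-z_{w'})$. Therefore $z_{w'}-z_w\le(1-w/w')\Gamma$. So when the initial $w_H$ is infeasible, the final values bracket $\mathrm{High}_q(x)$ to within $\alpha$.

When the initial $w_H$ is feasible, either $z_{w_H}\ge B$, or $\phi$ has a subgradient of at least $2q/\alpha$ at $z_{w_H}$. In the second case $\mathrm{High}_q(x)\le z_{w_H}+\alpha$. The output is accurate in both cases.

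Each iteration halves $\log(w_H/w_L)$, which bounds the number of calls. ∎

### A.2 Proof of Proposition 1

We use Theorem 2, whose proof does not depend on this proposition. Let $R_0$ be the loss on the $n$ points $(i/n,0)$, where $f^\star=0$. Let $\hat h$ minimize $R_0$ over univariate functions with $|h''|\le1$.

A function with bounded second derivative and vanishing mean square on this grid tends to zero uniformly on $[0,1]$. Thus Theorem 2 with $t=2\log n$ gives $\sup_{[0,1]}|\hat h|\le1$ with probability tending to one. We work on this event.

The function $(a,b)\mapsto\hat h(a)$ belongs to $\mathcal F$ and has loss $O_P(n^{1/32})$ on the remaining observations. Hence $h=\hat f(\cdot,0)$ satisfies $R_0(h)-R_0(\hat h)\le O_P(n^{1/32})$.

Let $e_i=\varepsilon_i-\hat h(i/n)$ and $H(a)=\sum_{i\le n}e_i(i/n-a)_+$. The residuals are orthogonal to affine functions, so $\sum_ie_iv(i/n)=\int_0^1Hv''$ whenever $v'$ is Lipschitz. First-order optimality of $\hat h$ gives $\int H\hat h''=\int|H|$. Expanding the square, we obtain
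$$2\int_0^1|H|\,(1-|h''|)\le R_0(h)-R_0(\hat h)\le O_P(n^{1/32}).\tag{1}$$

**Step 1: The set $G=\{a\in[0,1]:|H(a)|\le n^{1/16}\}$ has measure $o_P(1)$.** Split $[0,1]$ into $\lceil n^{1/4}\rceil$ windows of equal length $w$. Choose a window at random, and draw $a_0,\dots,a_4$ independently and uniformly from it. Given the data, all five points lie in $G$ with probability at least $|G|^5$, by Jensen's inequality.

Fix $\gamma>0$. Except with probability $20\gamma$, the five points are at least $\gamma w$ apart. In that case put
$$c_l=\frac{w^4}{\prod_{l'\ne l}(a_l-a_{l'})},\qquad b(z)=\sum_lc_l(z-a_l)_+ ,$$
so that $1\le|c_l|\le\gamma^{-4}$. Fourth divided differences annihilate cubics. Hence $b$ is supported in the window and $\int b=\int zb=0$. Also $|b|=O_\gamma(w)$ and $|b'|=O_\gamma(1)$.

Compare the sum below with an integral, and subtract a tangent line of $\hat h$ inside the integral. This gives
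$$\sum_i\hat h(i/n)\,b(i/n)=O_\gamma(nw^4+w)=O_\gamma(1).$$
We have $\sum_lc_lH(a_l)=\sum_ie_ib(i/n)$. So all five points can lie in $G$ only if $|\sum_i\varepsilon_ib(i/n)|\le C_\gamma n^{1/16}$.

Between the two leftmost points, $|b'|\ge1$. The Gaussian variable $\sum_i\varepsilon_ib(i/n)$ therefore has variance at least $c_\gamma nw^3$, which is of order $n^{1/4}$. The preceding event thus has probability $o(1)$. We conclude that $\limsup\mathbb E|G|^5\le20\gamma$ for every $\gamma$.

**Step 2: The fit loses its mixed derivative.** By (1) and Step 1, $\int_0^1(1-|h''|)=o_P(1)$. Let $\nu(a)=\partial_2\hat f(a,0)$. The gradient of $\hat f$ is 1-Lipschitz, so $(h'')^2+(\nu')^2\le1$ almost everywhere. Therefore $\nu(1)-\nu(0)=o_P(1)$.

Taylor's theorem in the second coordinate now gives
$$\hat f(1,\tfrac14)-\hat f(1,0)-\hat f(0,\tfrac14)+\hat f(0,0)\le\tfrac1{16}+o_P(1).$$
For $f^\star$, the same expression equals $1/8$. One of the four errors is thus at least $1/64-o_P(1)$. ∎

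### A.3 Proofs from Section 4.1

Constants in this subsection depend only on $m$. We use the standard interpolation bound: if $p$ is the Hermite interpolant of degree less than $m$ to $v$ at nodes $z_1,\dots,z_m$, then
$$|v(x)-p(x)|\le[v]\prod_{l=1}^m|x-z_l|.\tag{2}$$

**Blocks.** For $A\subseteq\mathbb R$, let $\Delta(A)$ be the minimum of $\|\pi\|_A$ over monic polynomials $\pi$ of degree $m-1$. It is positive exactly when $A$ contains at least $m$ distinct design points.

Let $a_0$ be the smallest design point. As long as $\Delta([a_j,\infty))>0$, set
$$a_{j+1}=\inf\{b>a_j:(b-a_j)\,\Delta([a_j,b])\ge1\},\qquad I_j=[a_j,a_{j+1}).$$
The map $b\mapsto\Delta([a_j,b])$ is a bounded, nondecreasing, right-continuous step function. Hence $a_j<a_{j+1}<\infty$, and, writing $\bar I_j$ for the closure,
$$|I_j|\,\Delta(I_j)\le1\le|I_j|\,\Delta(\bar I_j).\tag{3}$$
Each $\bar I_j$ contains a design point, and each point lies in at most two of these closures. So the construction stops at some $a_J$ with $J\le2n$. We add two unbounded blocks, $I_{-1}=(-\infty,a_0)$ and $I_J=[a_J,\infty)$. Each contains fewer than $m$ distinct design points.

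For each bounded block, fix a monic $\pi_j$ of degree $m-1$ with $|I_j|\,\|\pi_j\|_{I_j}\le1$. We may assume that its roots lie in $\bar I_j$, since projecting them onto $\bar I_j$ does not increase $|\pi_j|$ there.

The next two lemmas use the two sides of (3). A block has enough data to control the derivatives of a smooth function, but not enough for such a function to fit much noise.

**Lemma 3.** *If $I$ is a bounded block and $[u]\le2$, then for $0\le l<m$,*
$$\sup_{\bar I}|u^{(l)}|\le C\,(1+\|u\|_{\bar I})\,|I|^{m-l}.$$

**Proof.** Let $p_l$ be the monic orthogonal polynomial of degree $l$ for $\langle\cdot,\cdot\rangle_{\bar I}$. It has $l$ simple roots in $\bar I$, because $\bar I$ contains at least $m$ distinct design points. For an endpoint $a$ of $I$, the polynomial $(x-a)^{m-1-l}p_l$ is monic of degree $m-1$. By (3), it follows that $\|p_l\|_{\bar I}\ge|I|^{l-m}$.

Let $p$ be the polynomial of degree less than $l$ that interpolates $u$ at the roots of $p_l$, with $p=0$ if $l=0$. For $x\in\bar I$, we have $u(x)-p(x)=p_l(x)u^{(l)}(\xi_x)/l!$ for some $\xi_x\in\bar I$. By orthogonality and the intermediate value theorem,
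$$\langle u,p_l\rangle_{\bar I}=\langle u-p,p_l\rangle_{\bar I}=\|p_l\|_{\bar I}^2\,u^{(l)}(\xi)/l!$$
for some $\xi\in\bar I$. Cauchy–Schwarz gives $|u^{(l)}(\xi)|\le l!\,\|u\|_{\bar I}|I|^{m-l}$. Starting from $|u^{(m)}|\le2$, integrate from these points for $l=m-1,\dots,0$ in turn. ∎

**Lemma 4.** *Let*
$$Z_j=\sup\Bigl\{2\langle\varepsilon,v\rangle_{I_j}-\tfrac1{16}\|v\|_{I_j}^2:\ |v^{(m)}|\le3\text{ on }I_j\Bigr\}.$$
*The $Z_j$ are independent, and $\mathbb Ee^{Z_j/C_1}\le2$ for a constant $C_1$.*

**Proof.** Independence holds because the blocks are disjoint.

We use dyadic piecewise polynomial approximation, as in Birman & Solomyak (1967). Split a bounded block $I_j$ into $2^l$ equal half-open pieces. Let $\Pi_l$ be the orthogonal projection, in the coordinates with $x_i\in I_j$, onto functions that are polynomials of degree less than $m$ on each piece. These spaces are nested and have dimension at most $m2^l$.

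On each piece, interpolate $v$ at one endpoint and at the projections of the roots of $\pi_j$ onto the closed piece. By (2), the error is at most $3\cdot2^{-l}|I_j||\pi_j(x)|$. Hence $\|v-\Pi_lv\|_{I_j}\le3\cdot2^{-l}$. Now
$$\langle\varepsilon,v\rangle_{I_j}=\langle\Pi_0\varepsilon,v\rangle_{I_j}+\sum_{l\ge0}\langle(\Pi_{l+1}-\Pi_l)\varepsilon,\ v-\Pi_lv\rangle_{I_j},$$
and therefore
$$0\le Z_j\le16\|\Pi_0\varepsilon\|^2+6\sum_{l\ge0}2^{-l}\|\Pi_{l+1}\varepsilon\|.$$
On an unbounded block, $v=\Pi_0v$ at the design points, so the first term alone suffices.

For a projection $\Pi$ of rank $N$, the variable $\|\Pi\varepsilon\|^2$ is a sum of $N$ squares of 1-sub-Gaussian variables. Its sub-exponential norm is $O(N)$, and that of $\|\Pi\varepsilon\|$ is $O(\sqrt N)$. By the triangle inequality, $Z_j$ has sub-exponential norm $O(m+\sum_l2^{-l}\sqrt{m2^l})=O(m)$. ∎

**Proof of Theorem 2.** Let $I_{j_0}$ be the block containing $x$. By Lemma 4, the running products of $e^{Z_j/C_1-1}$ form a nonnegative supermartingale. Apply Ville's inequality rightward from $j_0$ and leftward from $j_0-1$. With probability at least $1-2e^{-t}$,
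$$\sum_{j\in K}(Z_j-C_1)\le2C_1t\quad\text{for every interval of indices }K\ni j_0.\tag{4}$$
The rest of the argument is deterministic. Take any $f\in\mathcal F$, and put $u=f-f^\star$ and $E_j=\|u\|_{\bar I_j}^2$.

**Step 1: The weight.** Let $\kappa_j=c\delta/(1+\sqrt{E_j})$, for a small constant $c\le1$. Define a smooth function $\psi$ that equals one on $I_{j_0}$ and is constant on each unbounded block. Across every other block $I_j$, moving away from $I_{j_0}$, let it decrease by the factor $1-\kappa_j$. For this we use a rescaled copy of one fixed smooth monotone profile that is constant near both ends.

Write $\psi_j=\max_{\bar I_j}\psi$. Then $\psi\ge\psi_j/2$ on $\bar I_j$. Where $\psi$ is not constant, $|\psi^{(l)}|\le C\kappa_j\psi_j|I_j|^{-l}$ for $1\le l\le m$. By the Leibniz rule and Lemma 3, almost everywhere on $I_j$,
$$(\psi u)^{(m)}=\psi u^{(m)}+e,\qquad|e|\le C\kappa_j\psi_j(1+\sqrt{E_j})\le\delta\psi,$$
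provided $c$ is small enough. In particular, $|(\psi u)^{(m)}|\le3\psi$.

The function $g=f-\psi u$ satisfies
$$|g^{(m)}|=|(1-\psi)f^{(m)}+\psi f^{\star(m)}-e|\le(1-\psi)+(1-\delta)\psi+\delta\psi=1.$$
Thus $g\in\mathcal F$, and $g=f^\star$ on $I_{j_0}$.

**Step 2: The loss.** Let $\mathcal E$ be as in Lemma 1. Each point lies in at most two closed blocks, so $\sum_j\psi_jE_j\le4\mathcal E$. Applying the definition of $Z_j$ to $\psi u/\psi_j$ gives
$$2\langle\varepsilon,\psi u\rangle\le\sum_j\psi_j\Bigl(Z_j+\frac{E_j}{16}\Bigr)\le\sum_j\psi_j(Z_j-C_1)+\sum_j\psi_j\Bigl(C_1-\frac{E_j}{16}\Bigr)+\frac{\mathcal E}2.$$

For each $\lambda\in(0,1)$, the set $\{j:\psi_j>\lambda\}$ is an interval containing $j_0$. Integrating (4) over $\lambda$ bounds the first sum on the right by $2C_1t$.

In the second sum, only blocks with $E_j<16C_1$ contribute positively, and these have $\kappa_j\ge c'\delta$. The total decrease of $\psi$ on each side of $I_{j_0}$ is at most one. Hence $\sum\kappa_j\psi_j\le2$, where the sum is over bounded blocks other than $I_{j_0}$. At most three blocks remain, so the second sum is at most $C_1(3+2/(c'\delta))$.

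Lemma 1 now yields, for a large enough constant in $q_0$,
$$R(g)-R(f)\le q_0-\mathcal E/2.\tag{5}$$

**Step 3: The conclusions.** With $f=\hat f$, inequality (5) shows that $g\in\widehat{\mathcal F}(q_0)$. Since $g(x)=f^\star(x)$, this proves (a).

If $f\in\widehat{\mathcal F}(q)$, then $R(g)\ge R(f)-q$, so (5) gives $\mathcal E\le2(q+q_0)$. The function $v=\psi u/3$ then satisfies $[v]\le1$, $\|v\|^2\le q+q_0$ and $v(x)=u(x)/3$. This proves (b).

Both conclusions hold throughout $I_{j_0}$. A union bound over at most $2n+2$ blocks gives the simultaneous statement. ∎

For the lower bound we need a classical fact from optimal interpolation (Micchelli et al., 1976; Gaffney & Powell, 1976). We include its short proof.

**Lemma 5.** *Take $N\ge m$ real nodes, counted with multiplicities of at most $m$. There is a function $h$ with $[h]=1$ that vanishes at the nodes, such that $|v|\le[v]\,|h|$ on $\mathbb R$ for every $v$ that vanishes at the nodes.*

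**Proof.** A bounded function is the $m$th derivative of a function vanishing at the nodes exactly when it satisfies $N-m$ homogeneous integral conditions on their convex hull. By the theorem of Hobby & Rice (1965), any $N-m$ such conditions are met by a $\pm1$-valued function with at most $N-m$ sign changes. Extend this function to $\mathbb R$ without further sign changes, and take it as $h^{(m)}$.

By scaling, it suffices to consider $[v]\le1$. Suppose that $|v(x)|>|h(x)|$, and put $\lambda=h(x)/v(x)$. Then $h-\lambda v$ has $N+1$ zeros, counted with multiplicity. By Rolle's theorem, its $(m-1)$st derivative has at least $N-m+2$ distinct zeros. But $|\lambda|<1$, so this derivative is strictly monotone on each of at most $N-m+1$ intervals that cover $\mathbb R$. This is a contradiction. ∎

**Proof of Theorem 3.** For $\tau\ge1$ we have $\omega(x,\tau)\le\sqrt\tau\,\omega(x,1)$. Integrating the tail bound of Theorem 2(b) with $q=0$ gives the first inequality.

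For the second, let $V=\{v:[v]\le1,\ \|v\|\le1\}$. We first show that on each block, $\omega(\cdot,1)$ is dominated by a bounded number of elements of $V$.

Fix $I_j$, and take each of its finite endpoints as a node of multiplicity $m$. If $I_j$ is bounded, add the roots of $\pi_j$ in its interior, with their multiplicities. If it is unbounded, add the distinct design points in its interior. This gives $N\le3m-1$ nodes. Let $h$ be the function from Lemma 5.

The function $v_0=h\mathbf 1_{I_j}$ has $[v_0]\le1$. In the bounded case, (2) gives $|h|\le|I_j||\pi_j|$ on $I_j$, so $\|v_0\|\le1$. In the unbounded case, $\|v_0\|=0$. Thus $v_0\in V$.

Let $\Lambda v\in\mathbb R^N$ list the Hermite data of $v$ at the nodes. The set $\Lambda V$ is bounded, because the design has $m$ distinct points. Choose $v_1,\dots,v_{N'}\in V$ whose images form a basis of its span, with absolute determinant at least half the supremum. By Cramer's rule, every $v\in V$ satisfies $\Lambda v=\sum_lc_l\Lambda v_l$ with $|c_l|\le2$.

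The difference $v-\sum_lc_lv_l$ vanishes at the nodes and has seminorm at most $6m$. Lemma 5 therefore gives
$$\omega(x,1)\le6m\sum_{l=0}^{N'}|v_l(x)|\qquad\text{for }x\in I_j.$$
By Cauchy–Schwarz, one of these functions, which we call $w_j$, satisfies
$$\int_{I_j}w_j^2\,dQ\ge c\int_{I_j}\omega(x,1)^2\,dQ(x).$$

Let $\chi_j$ equal one on $I_j$ and on any unbounded neighbor. Let it fall smoothly to zero across each bounded neighbor, and vanish beyond. Lemma 3 gives $[\chi_jw_j]\le C_2$ for a constant $C_2\ge1$. Put $b_j=\chi_jw_j/(2C_2)$, so that $[b_j]\le1/2$ and $\|b_j\|\le1/2$.

Within one residue class of $j$ modulo 3, the $b_j$ live on disjoint intervals. Their signed sums therefore lie in $\mathcal F_\delta$. Changing one sign gives divergence $2\|b_j\|^2\le1/2$. Applying Lemma 2 to the best of the three classes completes the proof. ∎

### A.4 Proofs from Section 4.2

Constants in this subsection depend only on $d$, $\beta$, $D$ and $\delta$. Fix $x$ and $1\le t\le n$, and put
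$$r=r_t(x),\qquad S_i=2^ir,\qquad M_i=nP(B(x,S_i))\qquad(i\ge0).$$
Then $r\le\sqrt d$. By the definition of $r$ and the doubling condition,
$$t\le r^{2\beta}M_0\le4^\beta Dt.\tag{6}$$

Let $p=\beta+\log_2D+1$. Fix a smooth nonincreasing function $\Psi$ with $\Psi(a)=1$ for $a\le1$ and $\Psi(a)=a^{-p}$ for $a\ge2$. Define
$$\psi_i(y)=\Psi(|y-x|/S_i),\qquad\rho_i(y)=\max\{S_i,|y-x|\}.$$
Then $\psi_i$ is comparable to $(S_i/\rho_i)^p$, and $|D^j\psi_i|\le C\psi_i\rho_i^{-j}$ for $j\le k+1$.

Let $\eta\in(0,1]$ be a constant to be chosen, and let $C_0=\sqrt d+2^{1+1/\beta}$. Call $i$ *admissible* if $\eta^{1/\beta}S_i\le C_0$. For such $i$, set
$$\mathcal U_i=\{u:[u]\le2,\ |u|\le\eta\rho_i^\beta\text{ on }\mathcal X\}.$$

**Lemma 6.** *If $i$ is admissible and $u\in\mathcal U_i$, then*
$$|D^ju|\le C\eta^{s/\beta}\rho_i^{\beta-j}\qquad(0\le j\le k),\tag{7}$$
*with $C$ independent of $\eta$. Moreover, if $\eta$ is small enough, then $f-\psi_iu\in\mathcal F$ whenever $f\in\mathcal F$ and $u=f-f^\star\in\mathcal U_i$.*

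**Proof.** We drop the subscript $i$. No constant in this proof depends on $\eta$.

Given $y$, let $h=\eta^{1/\beta}\rho(y)/C_0\le1$. Take a cube of side $h$ inside $\mathcal X$ that contains $y$. Its diameter is at most $\rho(y)$, so $|u|\le\eta(2\rho(y))^\beta$ on it. Taylor's theorem and equivalence of norms on polynomials give
$$|D^ju(y)|\le C\bigl(h^{-j}\eta\rho(y)^\beta+h^{\beta-j}\bigr)\le C\eta^{1-j/\beta}\rho(y)^{\beta-j}.$$
This proves (7).

Put $\zeta=\eta^{s/\beta}$ and $e=D^k(\psi u)-\psi D^ku$. Every term of $e$ contains a derivative of $\psi$. Hence (7) gives $|e|\le C\zeta\psi\rho^s$ and $|De|\le C\zeta\psi\rho^{s-1}$.

Let $g=f-\psi u$, and take $y,z$ with $|y-x|\le|z-x|$. Then $\psi(y)\ge\psi(z)$ and $\rho(y)\le\rho(z)$. We have
$$\begin{aligned}D^kg(y)-D^kg(z)={}&(1-\psi(y))\bigl(D^kf(y)-D^kf(z)\bigr)+\psi(y)\bigl(D^kf^\star(y)-D^kf^\star(z)\bigr)\\&-(\psi(y)-\psi(z))D^ku(z)-\bigl(e(y)-e(z)\bigr).\end{aligned}$$
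With $\ell=|y-z|$, the first line has norm at most $(1-\delta\psi(y))\ell^s$.

If $\ell\le\rho(z)/2$, then $\rho$ and $\psi$ vary by bounded factors along the segment from $y$ to $z$. The derivative bounds then show that the second line has norm at most $C\zeta\psi(y)\rho(z)^{s-1}\ell$. If $\ell>\rho(z)/2$, bounding its terms separately gives $C\zeta\psi(y)\rho(z)^s$. In both cases the bound is at most $C\zeta\psi(y)\ell^s$.

Choosing $\eta$ so that $C\zeta\le\delta$ gives $[g]\le1$. Finally, $|g|\le1$ because $g$ is a pointwise convex combination of $f$ and $f^\star$. ∎

We fix this value of $\eta$ from now on.

**Lemma 7.** *Given $\gamma\in(0,1]$, there are constants $c,C$ and $i_0\ge1$, which may also depend on $\gamma$, such that with probability at least $1-Ce^{-t}$:*

*(i) for all admissible $i\ge i_0$ and all $y\in B(x,S_i)$, the ball $B(y,\gamma S_i)$ contains at least $cM_i$ design points;*

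*(ii) for all admissible $i$ and all $u\in\mathcal U_i$, we have $|\langle\varepsilon,\psi_iu\rangle|\le CS_i^\beta\sqrt{M_i(t+i)}$.*

**Proof.** For admissible $i$, the radius $S_i$ is bounded by a constant. So (6) gives $M_i\ge M_0\ge ct4^{\beta i}$.

**First claim.** Take a $(\gamma S_i/2)$-net of $B(x,S_i)$ of bounded size. By doubling, the ball of radius $\gamma S_i/2$ around each net point has expected count at least $cM_i$. By Chernoff's bound, each such ball receives at least half its expected count, except with probability $C\exp(-ct4^{\beta i})$. For large enough $i_0$, these probabilities sum over $i\ge i_0$ to at most $Ce^{-t}$. Every ball in (i) contains one of these smaller balls.

**Second claim.** Let $N_i$ count the design points in $B(x,S_i)$. If $S_i\ge\sqrt d$, then $N_i=M_i=n$. Otherwise $i$ is admissible, and $\Pr(N_i\ge AM_i)\le e^{-AM_i}$ for $A\ge e^2$. For a large constant $A$, we therefore have $N_i\le AM_i$ for all $i$, except with probability $Ce^{-t}$. Condition on such a design.

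Fix an admissible $i$. Split $\mathcal X$ into $A_0=B(x,S_i)$ and the shells $A_l=B(x,S_{i+l})\setminus B(x,S_{i+l-1})$ for $l\ge1$. On $A_l$, we have $\psi_i\le C2^{-pl}$.

By (7), the functions $z\mapsto S_{i+l}^{-\beta}u(x+S_{i+l}z)$ with $u\in\mathcal U_i$ have bounded Hölder norm, including all lower derivatives, on a convex subset of the unit ball. Such a class has sup-norm metric entropy at most $Ca^{-d/\beta}$ at scale $a$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Its entropy integral is finite because $\beta>d/2$.

Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of a sub-Gaussian process by a constant times the sum of its entropy integral and $\sqrt\tau$ times its diameter, with probability at least $1-2e^{-\tau}$. Since $0\in\mathcal U_i$, it gives
$$\sup_{u\in\mathcal U_i}|\langle\varepsilon,\psi_iu\rangle_{A_l}|\le C\,2^{-pl}S_{i+l}^\beta\sqrt{N_{i+l}(t+i+l)},$$
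except with probability $2e^{-t-i-l}$. Take a union bound over $i$ and $l$. Since $N_{i+l}\le AD^lM_i$, our choice of $p$ makes the sum over $l$ converge, which proves (ii). ∎

**Proof of Theorem 4.** Let $f\in\widehat{\mathcal F}(q)$ and $u=f-f^\star$. The set $\{y:|u(y)|\ge\eta|y-x|^\beta\}$ is compact and contains $x$. Let $y^\star$ maximize $|u|$ on this set, and define $\theta$ by $|u(y^\star)|=\eta\theta^\beta$. Then $|y^\star-x|\le\theta\le(2/\eta)^{1/\beta}$.

Let $i\ge0$ be the smallest index with $S_i\ge\theta$. This index is admissible, and $u\in\mathcal U_i$. By Lemma 6, $g=f-\psi_iu\in\mathcal F$.

If $i\ge1$, then $|u(y^\star)|\ge\eta(S_i/2)^\beta$. Using (7) when $k\ge1$, and $[u]\le2$ when $k=0$, we obtain a constant $\gamma\in(0,1]$ such that $|u|\ge cS_i^\beta$ on $B(y^\star,\gamma S_i)$. Also $\psi_i\ge2^{-p}$ on this ball. The constant $\gamma$ does not depend on $f$. We work on the event of Lemma 7 for this $\gamma$.

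Let $X=S_i^{2\beta}M_i$, which is at least $4^{\beta i}t$ by (6). If $i\ge i_0$, then Lemmas 1 and 7, together with $R(g)\ge R(f)-q$, give
$$cX\le\mathcal E\le q+2\langle\varepsilon,\psi_iu\rangle\le q+C\sqrt{X(t+i)}.$$
Hence $X\le C(q+t+i)$, and so $4^{\beta i}\le C(q/t+1+i)$. It follows that
$$4^{\beta i}\le C(1+q/t).\tag{8}$$
This also holds when $i<i_0$. On $B(x,r)$ we have $|u|\le\eta2^{\beta i}r^\beta$, which proves (b) throughout that ball.

For (a), take $f=\hat f$. By (8) with $q=0$, the index $i$ is bounded. So (6) and doubling give $X\le Ct$. Lemmas 1 and 7 then give $R(g)-R(\hat f)\le Ct$. Since $g=f^\star$ on $B(x,r)$, this proves (a) throughout that ball.

Finally, $r_t$ is 1-Lipschitz, because $B(y,a+|x-y|)\supseteq B(x,a)$. It is also at least $n^{-1/(2\beta)}$. A net of $\mathcal X$ at that scale has at most $Cn^{d/(2\beta)}\le Cn$ points. Every $y$ lies in $B(x,r_t(x))$ for some net point $x$ with $r_t(x)\le2r_t(y)$. A union bound over the net proves the simultaneous statement. ∎

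**Proof of Theorem 5.** By definition, $r_t^{2\beta}\le t\,r_1^{2\beta}$. Theorem 4 therefore gives
$$\Pr\bigl((\hat f(x)-f^\star(x))^2>Ct\,r_1(x)^{2\beta}\bigr)\le Ce^{-t}$$
for $1\le t\le n$. For $t>n$ and $C\ge4$, the event is empty, since $r_1^{2\beta}\ge1/n$. Integrating over $t$ and then over $Q$ proves the first inequality.

For the second, choose a maximal family of disjoint balls $B(z_j,r_j/100)$ with $r_j=r_1(z_j)$. The family is finite. Since $r_1(\cdot)$ is 1-Lipschitz, the balls $B(z_j,r_j/8)$ cover $\mathcal X$.

If two of the balls $B(z_j,r_j/4)$ meet, their radii differ by a factor of at most $5/3$. By a volume argument, each meets a bounded number of the others. They can therefore be divided into a bounded number of classes of disjoint balls.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one for $|z|\le1/8$ and vanishes for $|z|\ge1/4$. Put
$$b_j(y)=c\,r_j^\beta\,\chi\bigl((y-z_j)/r_j\bigr).$$
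For small $c$, all signed sums within one class lie in $\mathcal F_\delta$. Changing one sign gives divergence
$$2n\int b_j^2\,dP\le2c^2\,n\,r_j^{2\beta}P(B(z_j,r_j/4))\le2c^216^\beta,$$
which is at most $1/2$ for small $c$.

On $B(z_j,r_j/8)$, we have $b_j(y)^2\ge c'\,r_1(y)^{2\beta}$. Applying Lemma 2 to the best class gives $\mathrm{Risk}^\star_Q\ge c''\int r_1(y)^{2\beta}\,dQ(y)$. ∎
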